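# Each normal logic program without infinite dependency chains has a Minimal Hypotheses model: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Pinto and Pereira's paper on the Minimal Hypotheses (MH) semantics says that every normal logic program, finite or infinite, with no infinite descending chain of dependencies has an MH model. We prove it by one recursion: in each strongly connected component, from the bottom up, assume a minimal set of atoms that determines that component. The resulting model complies with the Well-Founded Model, so their compliance theorem needs no separate proof. The recursion replaces the shrinking step of the original argument, which is invalid for infinite programs. We take the chain condition to forbid infinite sequences of distinct ground rules, each depending directly or indirectly on the next. A seven-rule program shows that the theorem is false under three more permissive readings.

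## 1 Background

We use the setting of [9]. A program is identified with its ground instantiation, and a 2-valued interpretation with its set of true atoms.

**Definition 1 (Normal Logic Program).** A *program* is a possibly infinite set of rules
$$h\leftarrow b_1,\dots,b_n,\ \mathit{not}\ c_1,\dots,\mathit{not}\ c_m\qquad(n,m\ge 0\text{ finite}).$$
The atoms $c_i$ are *negated* in the rule. We write $heads(P)$ for the set of heads of the rules of $P$, and $facts(P)$ for the heads of those with empty body. For a set $H$ of atoms, $P\cup H$ is $P$ with the atoms of $H$ added as facts.

A rule $r$ *depends directly* on a rule $r'$ if the head of $r'$ occurs, negated or not, in the body of $r$. As in [9], *dependency* is the transitive closure of this relation. A *Normal Logic Program* (NLP) is a program satisfying the *chain condition*: there is no infinite sequence of distinct rules each of which depends on the next.

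Infinite descending chains are excluded by the first definition of [9], but the term is not defined there. Section 4.3 justifies our reading. Every finite ground program is an NLP, whatever its loops.

**Definition 2 (Components).** For atoms $a,b$, write $b\le a$ if $b$ is reachable from $a$ by passing zero or more times from the head of a rule of $P$ to an atom of its body. The *components* of $P$ are the equivalence classes of this preorder, with the induced order. We write ${\downarrow}C$ for the union of the components $B\le C$.

In an NLP, *the components are finite and their order is well-founded*. Otherwise there would be distinct atoms $a_0\ge a_1\ge\cdots$, and the first rules of paths from $a_i$ to $a_{i+1}$ would violate the chain condition.

**Definition 3 (Stable and Well-Founded Models [5, 10]).** Given a program $Q$ and a set $I$ of atoms, the *reduct* $Q^I$ results from deleting the rules that negate an atom of $I$ and erasing the remaining negative literals. Its least model is $\Gamma_Q(I)$. The operator $\Gamma_Q$ reverses inclusions, and its fixed points are the *stable models* of $Q$.

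The *Well-Founded Model* (WFM) of $Q$ is given by
$$T_Q=\mathrm{lfp}(\Gamma_Q^2),\qquad U_Q=\Gamma_Q(T_Q).$$
Thus $T_Q=\Gamma_Q(U_Q)\subseteq U_Q$, and every stable model lies between $T_Q$ and $U_Q$. Atoms in $T_Q$ are *true*, atoms outside $U_Q$ are *false*, and both kinds are *determined*. The others are *undefined*. We call $Q$ *total* if $T_Q=U_Q$.

Two standard facts will be used. The first is the relevance of the WFM [4].

**Proposition 1 (Locality).** Let $D$ be a set of atoms, and let $Q|D$ consist of the rules of $Q$ with head in $D$. Suppose all body atoms of $Q|D$ lie in $D$.

(a) The values of the atoms of $D$ in the WFM of $Q$ depend only on $Q|D$.

(b) If all atoms negated in $Q|D$ are determined, so are all atoms of $D$.

*Proof.* A derivation of an atom of $D$ uses only rules of $Q|D$, so
$$\Gamma_Q(I)\cap D=\Gamma_{Q|D}(I\cap D).\tag{1}$$
Applying (1) along the iteration of $\Gamma_Q^2$ from $\emptyset$ gives (a). In (b), the sets $T_Q\cap D$ and $U_Q\cap D$ yield the same reduct of $Q|D$, so (1) gives $U_Q\cap D=T_Q\cap D$. ∎

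## 2 Motivation

An MH model is the WFM of a total program $P\cup H$, where $H$ is a minimal set of hypotheses drawn from a certain set $Hyps(P)$ of negated atoms. Why does its existence need another proof?

The argument in [9] consists of two assertions, neither proved there. The first is that some set of hypotheses makes the program total, if need be all of $Hyps(P)$. The second is that such a set can be shrunk to a minimal one. Shrinking is harmless for finite sets, but it can fail for the infinite programs that the theorem covers.

**Example 1 (Sufficient hypotheses with no minimal subset).** Let $P$ consist of the following rules, for all $j\ge k\ge0$:
$$\begin{array}{lll}
a_j\leftarrow \mathit{not}\ b_j\qquad & b_j\leftarrow \mathit{not}\ a_j\qquad & b_j\\
q_k\leftarrow a_j & y\leftarrow \mathit{not}\ q_k & z\leftarrow y,\ \mathit{not}\ z
\end{array}$$
A chain of distinct rules has at most six members, so $P$ is an NLP. Every $a_j$ belongs to $Hyps(P)$ (see Section 4.1).

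Let $H\subseteq\{a_0,a_1,\dots\}$. In $P\cup H$, the atom $a_j$ is true if it is in $H$ and false otherwise. If $H$ is finite, some $q_k$ is false, so $y$ is true and $z$ is undefined. If $H$ is infinite, every $q_k$ is true, so $y$ and $z$ are false. Hence $P\cup H$ is total exactly when $H$ is infinite, and no such $H$ is minimal.

So we do not shrink a global solution. We build the hypotheses from below, in such a way that minimality follows by looking at a lowest component where one of them has been dropped.

## 3 Syntactic Transformations

The MH semantics is defined through the rewriting system of Brass, Dix, Freitag and Zukowski [3], which we recall in the form used in [9].

**Definition 4 (Reductions).** A *reduction* of a program is one of these steps.

- *Success:* erase a positive body literal $b$, where $b$ is a fact.
- *Negative reduction:* delete a rule containing $\mathit{not}\ b$, where $b$ is a fact.
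- *Positive reduction:* erase a body literal $\mathit{not}\ b$, where $b$ has no rule.
- *Failure:* delete a rule with a positive body literal $b$, where $b$ has no rule.
- *Loop detection:* take a set $A$ of atoms such that each rule with head in $A$ has a positive body literal in $A$. Delete all rules with a positive body literal in $A$, provided there is at least one.

*Layered reductions* are the same, except that negative reduction may delete $r$ on account of $\mathit{not}\ b$ only if no rule for $b$ depends on $r$.

**Definition 5 (Remainders).** A *remainder* $\widehat P$ results from applying reductions to $P$ until none applies. A *layered remainder* $\mathring P$ results likewise from layered reductions.

For infinite programs the process may be transfinite. At a limit stage we keep the rules and literals not yet removed. The process ends because every step removes something.

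The following fact is taken for granted in [9] when the semantics is defined. It is proved in [3] for finite ground programs. We verify it in general so that the definition is also secure for infinite ones.

**Proposition 2 (Remainders compute the WFM).** Every sequence of reductions preserves the WFM. Moreover, $facts(\widehat P)=T_P$ and $heads(\widehat P)=U_P$.

*Proof.* Write $\Gamma,T,U$ for $\Gamma_P,T_P,U_P$. Let $Q$ result from $P$ by erasing some literals true in the WFM of $P$ and deleting some rules with a literal false in it. Then
$$T\subseteq I\ \Rightarrow\ \Gamma(I)\subseteq\Gamma_Q(I),\qquad\quad I\subseteq U\ \Rightarrow\ \Gamma_Q(I)\subseteq\Gamma(I).\tag{2}$$
In the first case $\Gamma(I)\subseteq U$, so the rules deriving $\Gamma(I)$ have no false literal and are not deleted. In the second, the erased positive atoms lie in $T\subseteq\Gamma(I)$ and the erased negated atoms lie outside $I$, so $\Gamma(I)$ is closed under $Q^I$.

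By (2), $\Gamma_Q$ exchanges $T$ and $U$, whence $T_Q\subseteq T\subseteq U\subseteq U_Q$. Using (2) again, $U_Q\subseteq\Gamma(T_Q)$ and $\Gamma^2(T_Q)\subseteq\Gamma(U_Q)\subseteq T_Q$. So $T\subseteq T_Q$, and $Q$ has the same WFM as $P$.

A reduction erases only true literals and deletes only rules with a false literal, because facts lie in every value of the operator, while atoms without rules and atoms of $A$ lie in none. By transfinite induction, every stage of a reduction sequence is therefore a program $Q$ as above.

Finally, let $R$ be irreducible, with $F=facts(R)$ and $E=heads(R)$. All its body atoms lie in $E\setminus F$, so $\Gamma_R(E)=F$, and the reduct $R^F$ loses no rule. The complement of $\Gamma_R(F)$ is then a set $A$ as in loop detection. By irreducibility it contains no positive body atom, so $\Gamma_R(F)=E$. Thus $F$ is a fixed point of $\Gamma_R^2$. It is the least one, since every value of $\Gamma_R$ contains $F$. ∎

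## 4 Minimal Hypotheses Semantics

### 4.1 Definition

**Definition 6 (Hypotheses and MH models [9]).** $Hyps(P)$ is the set of atoms negated in $\mathring P$. A 2-valued model $M$ of $P$ is an *MH model* if
$$M=facts(\widehat{P\cup H})=heads(\widehat{P\cup H})$$
for some $H\subseteq Hyps(P)$ that is either empty or inclusion-minimal among the non-empty sets satisfying the second equality.

By Proposition 2, the displayed condition says that $P\cup H$ is total and $M=T_{P\cup H}$. Such an $M$ is a stable model of $P\cup H$, hence automatically a model of $P$. Our arguments apply to any layered remainder, so its uniqueness is not needed.

In Example 1 no layered reduction applies, since the only facts are the $b_j$ and each $\mathit{not}\ b_j$ is in a loop. So all negated atoms of that program are hypotheses.

### 4.2 Properties

**Theorem 1 (Model existence, in compliance with the WFM).** Every NLP $P$, finite or infinite, has an MH model $M$ with $T_P\subseteq M\subseteq U_P$.

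*Proof.* **Reduce.** Layered reductions are reductions, so we can continue from $\mathring P$ to a remainder $R$ of $P$. Let $N$ be the set of atoms negated in $R$. Then $N\subseteq Hyps(P)$. Also $N\subseteq heads(R)$, since positive reduction no longer applies.

Adding a fact $b$ can obstruct a reduction only if that step requires $b$ to have no rule, or has $b\in A$. In both cases $b$ has no rule after the step, so $b\notin N$. Hence, for every $H\subseteq N$, the steps from $P$ to $R$ also lead from $P\cup H$ to $R\cup H$, and these two programs have the same WFM. It suffices to find a minimal $H\subseteq N$ making $R\cup H$ total.

**Choose.** Say that $X\subseteq N$ *settles* a component $C$ of $P$ if all atoms of $C$ are determined in $R\cup X$. By Proposition 1(a), this depends only on $X\cap{\downarrow}C$. By well-founded recursion, put $K_C=\bigcup_{B<C}H_B$ and let

> $H_C$ be a minimal subset of $N\cap C$ such that $K_C\cup H_C$ settles $C$.

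Since $C$ is finite, we only have to check that $K_C\cup(N\cap C)$ settles $C$. This set settles each $B<C$, because it meets ${\downarrow}B$ in $K_B\cup H_B$. It also makes the atoms of $N\cap C$ facts. So all of $N\cap{\downarrow}C$ is determined, and Proposition 1(b) applies to ${\downarrow}C$.

**Collect.** The set $H=\bigcup_C H_C$ meets each ${\downarrow}C$ in $K_C\cup H_C$, so it settles every component. Given $X\subsetneq H$, take a minimal component $C$ with $X\cap C\ne H_C$. Then $X\cap{\downarrow}C$ is $K_C$ together with a proper subset of $H_C$, so $X$ does not settle $C$. Thus $H$ is minimal, and $M=T_{R\cup H}$ is an MH model of $P$. Finally,
$$T_P=facts(R)\subseteq M\subseteq heads(R\cup H)=heads(R)=U_P.\qquad∎$$

In Example 1, $R$ consists of the facts $b_j$ and $y$ and the rule $z\leftarrow\mathit{not}\ z$. The recursion returns $H=\{z\}$.

The same recursion establishes a further claim of [9].

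**Corollary 1 (Stable models are MH models).** Every stable model $M$ of an NLP $P$ is an MH model of $P$.

*Proof.* By (2), $M$ is a stable model of $R$, hence of $R\cup X$ for every $X\subseteq M$. Run the recursion with $H_C\subseteq N\cap C\cap M$.

To see that a choice exists, put $Q=R\cup K_C\cup(N\cap C\cap M)$, so that $T_Q\subseteq M\subseteq U_Q$. The sets $T_Q$ and $M$ agree on $N\cap{\downarrow}C$, because the lower components are settled and the atoms of $N\cap C\cap M$ are facts. By (1), $U_Q=\Gamma_Q(T_Q)$ agrees with $\Gamma_Q(M)=M$ on ${\downarrow}C$. By (1) again, so does $T_Q=\Gamma_Q(U_Q)$. Thus $C$ is settled.

As before, we obtain a minimal $H\subseteq M$ making $R\cup H$ total. Since $M$ is a stable model of $R\cup H$, it equals $T_{R\cup H}$. ∎

### 4.3 The Chain Condition

One might read the chain condition of [9] more permissively, as excluding only one of the following:

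1. infinite *strictly* descending chains, in which each rule depends on the next but not conversely;
2. infinite sequences of distinct rules each depending *directly* on the next;
3. infinite chains of distinct rules *before grounding*.

Model existence is false under each of these readings.

**Example 2 (A program with no MH model).** Over the numerals $0,s(0),\dots$, let $P$ be
$$\begin{array}{ll}
le(X,X) & le(X,s(Y))\leftarrow le(X,Y)\\
a(X)\leftarrow d & q(X)\leftarrow le(X,Y),\ \mathit{not}\ a(Y)\\
c\leftarrow \mathit{not}\ a(X)\qquad & c\leftarrow \mathit{not}\ q(X)\\
d\leftarrow c
\end{array}$$
Dependencies among the ground $le$-rules decrease the second argument, and all the other ground rules depend on one another. So there is no chain of kind 1. An infinite path of direct dependencies must visit $d\leftarrow c$ infinitely often, so there is none of kind 2. There is none of kind 3, as $P$ has seven rules.

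Only atoms $a(j)$ and $q(k)$ can be hypotheses. Call $A_k=\{a(j):j\ge k\}$ a *tail*.

*Every tail makes $P$ total.* In $Q=P\cup A_k$ we have $A_k\subseteq T_Q$, so $q(k)$ is false. Then $c$, $d$ and all $a(j)$ are true, and all $q(i)$ are false. Proposition 1(b) gives totality.

*A set $H\subseteq Hyps(P)$ containing no tail does not.* Put $Q=P\cup H$ and $I=H\cup\{le(k,j):k\le j\}$. Then $\Gamma_Q(I)$ contains $c$, $d$, every $a(j)$ and every $q(k)$, so $\Gamma_Q^2(I)=I$. Hence $T_Q\subseteq I$ and $U_Q\supseteq\Gamma_Q(I)$, and $c$ is undefined.

Any set of hypotheses making $P$ total therefore contains some $A_k$. It is not empty, and it is not minimal, because $A_{k+1}$ also suffices. So $P$ has no MH model.

### 4.4 Relevance and Cumulativity

Relevance and cumulativity are also asserted in [9], but Abrantes and Pereira [1] later found that both fail. Their convention about empty hypotheses sets is slightly different, so we give a counterexample for Definition 6 itself.

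**Example 3 (Adding an unrelated loop).** Take the stubborn-friend program of [9],
$$S=\{\,b\leftarrow\mathit{not}\ m,\quad m\leftarrow\mathit{not}\ t,\quad t\leftarrow\mathit{not}\ b,\quad b\,\},$$
and let $P=S\cup\{x\leftarrow\mathit{not}\ x\}$. A set of hypotheses making $P$ total must contain $x$, and $\{x\}$ suffices. So $\{b,m,x\}$ is the only MH model of $P$.

The rules relevant to $m$ are those of $S$. Relevance would thus make $m$ true in all MH models of $S$, and cumulativity would make it true in all MH models of $P\cup\{x\}$. But $H=\{t\}$ gives these programs the MH models $\{b,t\}$ and $\{b,t,x\}$, respectively.

### 4.5 Comparisons

The semantics and the statements of Theorem 1 and Corollary 1 are due to Pinto and Pereira [9], whose paper summarizes Pinto's thesis [8]. So is the idea that assuming every negated atom yields totality, which we use inside one component at a time.

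Their printed existence argument has two sentences, and we do not claim to use fewer words. For finite ground programs it can be completed, for instance by our step "Reduce" and Proposition 1(b). For infinite programs it rests on the principle refuted in Example 1. It also never uses the chain condition, which Example 2 shows cannot be dropped. The later study [1] is confined to finite ground programs, and we know of no earlier complete proof of the full statement.

The economy of our proof is in what it requires. Minimization takes place only in finite sets. Nothing is used about layered reductions except that they are reductions, so layered support and the confluence of the layered system play no role. Existence and compliance with the WFM, argued separately in [9], come from one construction with no case distinction.

Working upwards through a dependency order is a standard technique. It underlies the splitting sequences of Lifschitz and Turner [6], the component-wise computation of the remainder in [3], SCC-recursive argumentation semantics [2], and the layerings of [7, 8]. Here it serves to turn minimal choices in finite components into a globally minimal set of hypotheses.

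## 5 Conclusions and Future Work

Under the chain condition, an MH model complying with the WFM is obtained by settling each component minimally, given the choices below it. Restricting the choices to a stable model recovers that model.

The proof uses the chain condition only to know that the components are well-founded and that each contains finitely many atoms of $N$. Example 2 shows that well-foundedness alone is not enough. We leave open which programs with infinitely many hypotheses in a single component have MH models.

## References

1. M. Abrantes and L. M. Pereira. Properties of stable model semantics extensions. arXiv:1405.3896, 2014.
2. P. Baroni, M. Giacomin and G. Guida. SCC-recursiveness: a general schema for argumentation semantics. *Artificial Intelligence*, 168:162–210, 2005.
3. S. Brass, J. Dix, B. Freitag and U. Zukowski. Transformation-based bottom-up computation of the well-founded model. *TPLP*, 1(5):497–538, 2001. arXiv:cs/0011013.
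4. J. Dix. A classification theory of semantics of normal logic programs: II. Weak properties. *Fundamenta Informaticae*, 22(3):257–288, 1995.
5. M. Gelfond and V. Lifschitz. The stable model semantics for logic programming. In *Proc. ICLP'88*, pages 1070–1080, 1988.
6. V. Lifschitz and H. Turner. Splitting a logic program. In *Proc. ICLP'94*, pages 23–37, 1994.
7. L. M. Pereira and A. M. Pinto. Layer supported models of logic programs. In *Proc. LPNMR'09*, 2009.
8. A. M. Pinto. *Every normal logic program has a 2-valued semantics: theory, extensions, applications, implementations*. PhD thesis, Universidade Nova de Lisboa, 2011.
9. A. M. Pinto and L. M. Pereira. Each normal logic program has a 2-valued Minimal Hypotheses semantics. In *Proc. INAP 2011*. arXiv:1108.5766.
10. A. Van Gelder. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences*, 47(1):185–221, 1993.
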